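# A NONMONOTONE HYBRID METHOD WITH R-QUADRATIC CONVERGENCE FOR SINGULAR AND NONSMOOTH SUBANALYTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

A deterministic hybrid method for nonlinear systems and least squares problems is presented. It couples a grid search with nested inverse extrapolation along the coordinate directions, and it uses only values of the merit function. If the system is continuous and subanalytic, and the global minimizers of the merit function form a nonempty bounded set, the iterates converge R-quadratically to one of them with a bounded number of evaluations per iteration. Hence $O(\log\log(1/\eta))$ evaluations give accuracy $\eta$. No differentiability, Lipschitz continuity, rank condition or error bound is assumed, and solutions need not be isolated. The result is asymptotic: the constants depend on the problem and are far too large for practical use. Lower bounds for deterministic methods show that the order $\log\log(1/\eta)$ is optimal, that its coefficient must depend on the problem, and that the result does not extend to all o-minimal structures.

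*Keywords*: Nonlinear systems; hybrid methods; singular solutions; subanalytic functions; extrapolation; quadratic convergence

## 1. INTRODUCTION

Let $F:\mathbb{R}^n\to\mathbb{R}^m$ be a continuous function of which only values can be computed. We are concerned with the system

$$F(x)=0 \tag{1}$$

and, more generally, with the minimization of the merit function

$$M(x)=\tfrac12\sum_{i=1}^m F_i(x)^2. \tag{2}$$

Hybrid methods try to obtain both the reliability of a global search and the speed of Newton's method ([2,10,21]). In the $H$-method of Gasparo [10], the same trial points along the coordinate directions serve a direct search and a finite difference Newton step, which is accepted by a nonmonotone test. Quadratic convergence is obtained there for square, twice continuously differentiable systems with nonsingular Jacobian. That paper singles out narrow curved valleys as a source of stagnation, and it proposes least squares problems and singular Jacobians for further study. This raises a basic question. How degenerate can a problem be before function values no longer permit convergence at Newton's speed?

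The known answers concern particular kinds of degeneracy. Tensor methods are superlinear at certain solutions where the Jacobian has corank one [9]. For polynomial and analytic systems, deflation restores quadratic convergence by means of higher derivatives ([12,13,15]), and endgames extrapolate the Puiseux series of a homotopy path ([14,19]). For Lipschitz systems, the semismooth Newton method ([4,23]) needs invertible generalized Jacobians, and the subgradient method of [7] needs a linear error bound. The method of [11] allows higher order growth for max-type functions, but it uses derivatives of higher order. The secant methods of [22] treat scalar semismooth equations and two structured classes of systems. To our knowledge, no published method retains quadratic convergence under arbitrary combinations of singularity and nonsmoothness, even for piecewise analytic systems with derivatives available.

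We show that for *subanalytic* problems no nondegeneracy is needed. A function is subanalytic if its graph is locally the projection of a bounded set described by finitely many analytic equations and inequalities [3]. The continuous subanalytic maps include all real analytic maps and all continuous semialgebraic maps, and they are closed under composition. Thus maxima, absolute values, their positive rational powers, and ordered eigenvalues of symmetric matrices may all occur in $F$. We construct a single method, called the $X$-method, that converges R-quadratically at bounded cost per iteration for every such problem whose set of global minimizers is nonempty and bounded. It needs no information about the structure of $F$ or the minimum value of $M$.

In one variable the idea is classical. On one side of an isolated zero, the abscissa is a Puiseux series in the function value, and the zero is the constant term of that series. It can therefore be found by extrapolation, as in [19]. In several variables we eliminate one unknown at a time, as Brown's method [6] does in the regular case. The eliminated unknown, however, does not solve an equation or minimize anything. It is set equal to the constant term of an expansion with both positive and negative powers. This yields a set of lower dimension that approaches the solution, and nothing more is required of it. The expansions exist because the coordinates are sampled at widely separated scales, a numerical counterpart of the successive infinitesimals of real algebraic geometry [1]. The main tool is the preparation theorem of Parusiński and of Lion and Rolin ([17,20]).

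Section 2 gives the method and its convergence theory, and Section 3 contains examples and lower bounds. Throughout, $\|\cdot\|$ is the maximum norm and arithmetic is exact. We write $z\succ z'$ if $z\ne z'$ and the *last* nonzero component of $z-z'$ is positive. Every nonempty compact set has a largest point in this order.

## 2. THE *X*-METHOD

The fast component of the method is an inverse extrapolation (*IE*) iteration for a scalar function $G:\mathbb{R}^d\to\mathbb{R}$. For an integer $D\ge2$ and a radius $\varepsilon\in(0,1)$, put

$$Q=D!,\qquad J=QD^{d+1},\qquad \rho_j=\varepsilon^{D^{j-d-1}}\quad(j=1,\dots,d).$$

Thus $\rho_{j+1}=\rho_j^D$ and $\varepsilon=\rho_d^D$. For distinct positive numbers $v_1,\dots,v_{2J+1}$, define weights $\omega_i(v)$ by

$$\sum_{i=1}^{2J+1}\omega_i(v)=1,\qquad \sum_{i=1}^{2J+1}\omega_i(v)\,v_i^{\,l/Q}=0\quad(l=\pm1,\dots,\pm J). \tag{3}$$

After a scaling of the columns this is a nonsingular Vandermonde system. The weights depend smoothly on $v$, and they do not change when $v$ is multiplied by a positive number.

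### *IE* Iteration

0. Given $\hat z\in\mathbb{R}^d$, $\varepsilon$, $D$.
1. For $0\le j\le d$ and $a\in\mathbb{R}^{d-j}$, define $\mathrm{SOLVE}(j,a)\in\mathbb{R}^d$ recursively:
   - 1.1 If $j=0$, return $a$.
   - 1.2 For $i=1,\dots,2J+1$, set $t_i=\hat z_j+i\rho_j$ and $v_i=G(\mathrm{SOLVE}(j-1,(t_i,a)))$.
   - 1.3 If the $v_i$ are not positive and distinct, the whole iteration breaks down.
   - 1.4 Set $\xi=\sum_i\omega_i(v)t_i$ and return $\mathrm{SOLVE}(j-1,(\xi,a))$.
2. Return $E_D(\hat z,\varepsilon)=\mathrm{SOLVE}(d,a)$, with $a$ the empty vector.

By induction on $j$, the iteration uses at most $(2J+2)^d-1$ values of $G$.

Since the minimum of $M$ is unknown, the $X$-method takes $d=n+1$ and

$$G(z)=M(x)+\sigma,\qquad z=(x,\sigma). \tag{4}$$

Its global component is a grid search. For $\ell=2,3,\dots$ in turn, list the finitely many triples $(z,\varepsilon,D)$ with

$$z\in2^{-\ell}\mathbb{Z}^{n+1},\qquad\|z\|\le\ell,\qquad\varepsilon=2^{-\ell},\qquad2\le D\le\ell .$$

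Call the resulting list $\pi_0,\pi_1,\dots$, and let $p_\nu$ be the $x$-part of the point in $\pi_\nu$. The points $p_\nu$ are dense in $\mathbb{R}^n$.

### *X*-method

0. Set $\nu=0$ and $(z_0,\varepsilon_0,D_0)=\pi_0$.
1. For $k=0,1,\dots$, with $z_k=(x_k,\sigma_k)$:
   - 1.1 Compute $M(p_k)$ and set $R_k=\min_{i\le k}M(p_i)+\varepsilon_k$.
   - 1.2 Attempt to compute $z^+=(x^+,\sigma^+)=E_{D_k}(z_k,\varepsilon_k)$ for the function (4).
   - 1.3 If there is no breakdown, $\|z^+-z_k\|\le2\varepsilon_k$ and $M(x^+)\le R_k$, *accept*: set $(z_{k+1},\varepsilon_{k+1},D_{k+1})=(z^+,\varepsilon_k^2,D_k)$.
   - 1.4 Otherwise *restart*: increase $\nu$ by one and set $(z_{k+1},\varepsilon_{k+1},D_{k+1})=\pi_\nu$.

The test against $R_k$ is nonmonotone, with an additive tolerance as in [16]. The analysis uses two assumptions:

A1) $M$ is continuous and subanalytic on $\mathbb{R}^n$;

A2) the set of global minimizers of $M$ is nonempty and bounded.

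Assumption A1) holds if $F$ is continuous and subanalytic. Assumption A2) then holds if $M$ has a nonempty bounded level set, as assumed in [10]. The particular form (2) is not needed.

In this section *definable* means globally subanalytic. We use the following known facts.

S1) ([8]) Semialgebraic sets are definable, and so is the restriction to a compact box of a function that is continuous and subanalytic near that box. Sets and functions obtained from definable ones by first order formulas are definable. A definable subset of $\mathbb{R}$ is a finite union of points and intervals.

S2) (Łojasiewicz inequalities, [3]) A continuous subanalytic function $g$ is Hölder continuous on each compact box. Near an isolated zero $x^*$ it satisfies $|g(x)|\ge\|x-x^*\|^a$ for some $a>0$.

S3) (Preparation theorem, [17,20]; see also [18]) Let $g(y,t)$ be a definable function on a subset of $\mathbb{R}^{r-1}\times\mathbb{R}$. Its domain has a finite definable partition such that, on each piece $A$ with nonempty interior,

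$$g=c_0(y)\,|t-\zeta(y)|^{e_0}\,U(\psi_1,\dots,\psi_p),\qquad\psi_i=c_i(y)\,|t-\zeta(y)|^{e_i}.$$

Here $\zeta$ and the $c_i$ are definable, $t\ne\zeta(y)$ on $A$, and the $e_i$ are rational. The map $\psi$ is bounded on $A$, and $U$ is analytic and has no zero on a neighborhood of the closure of $\psi(A)$.

We will need expansions only on the thin sets

$$H_h=\{t\in\mathbb{R}^r:\ 0<t_1<1/h,\quad 0<t_i<t_{i-1}^{\,h}\ \ (i=2,\dots,r)\},\qquad h=2,3,\dots,$$

which we call *horns*. They decrease as $h$ increases. For $r=0$ a horn is a single point and functions are constants.

A monomial $t^\alpha$, with $\alpha\in\mathbb{Q}^r$, is *small* if $\alpha\succ0$. Products of small monomials are small. A function is called

- *regular* if on some horn it equals $\Phi(\mu_1,\dots,\mu_p)$, where the $\mu_i$ are small monomials and $\Phi$ is analytic near $0$; its *limit* is $\Phi(0)$;
- *null* if it is regular with limit zero;
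- *normal* if on some horn it equals $t^\alpha V$, where $V$ is regular with nonzero limit.

Let $t^\alpha$ be small, with last nonzero exponent $\alpha_l$. On $H_h$ we have $t_l^{1/h}<t_i<1$ for $i<l$. For large $h$ this gives $t^\alpha\le t_l^{\alpha_l/2}\le t_1^{\alpha_l/2}$. Hence, for $r\ge1$, every null function $g$ satisfies

$$|g(t)|\le t_1^{\,c}\quad\text{on some horn, for some }c>0. \tag{5}$$

It also follows that a nonconstant monomial tends uniformly to $0$ or to $\infty$ on $H_h$ as $h\to\infty$. In particular, a bounded normal function is regular. By S1), a regular function is definable on some horn.

The first lemma is a form of the iterated Puiseux expansion. We derive it from S3) for completeness.

LEMMA 2.1 *A definable function on a horn is either normal or identically zero on a smaller horn.*

*Proof* We use induction on $r$, the case $r=0$ being trivial. Write $t=(y,t_r)$ and let $A_1,A_2,\dots$ be the partition given by S3).

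First we show that one piece contains a horn. By S1), for each $y$ in the projected horn there are a unique index $i(y)$ and a largest $\chi(y)\in(0,1]$ such that $\{y\}\times(0,\chi(y))\subset A_{i(y)}$. Both functions are definable and positive, hence normal by induction. The bounded, integer valued function $i(y)$ is therefore regular, and so constant on a horn. For large $h$, normality of $\chi$ gives $\chi(y)\ge t_{r-1}^h$ on a horn if $r\ge2$, and $\chi\ge1/h$ if $r=1$. Thus some piece $A$ contains a horn.

Consider the representation S3) on $A$. By induction, each of $\zeta,c_0,\dots,c_p$ is zero or normal on a horn. If $\zeta=0$, then $|t_r-\zeta|=t_r$. If $\zeta=y^\alpha V$, then

$$|t_r-\zeta|=y^\alpha\,|V-t_ry^{-\alpha}|,$$

and the monomial $t_ry^{-\alpha}$ is small. In both cases $|t_r-\zeta|$ is normal, and so are its rational powers. Each $\psi_i$ is thus zero or normal, and since it is bounded it is regular. The limit of $\psi$ belongs to the closure of $\psi(A)$, where $U$ is analytic and nonzero. Therefore $U(\psi)$ is regular with nonzero limit, and the assertion follows. □

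The second lemma identifies the quantity computed in Step 1.4 of the *IE* iteration. The variables are $(t,s)\in\mathbb{R}\times\mathbb{R}^r$, in this order, with $r\ge0$.

LEMMA 2.2 *Let $g(t,s)=t^\lambda V(t,s)$, where $\lambda>0$ is rational and $V$ is regular with limit $\kappa>0$. There are an integer $q\ge1$, a number $c>0$, functions $\tau_l(s)$, $l\in\mathbb{Z}$, and a horn on which*

$$\Big|\,t-\sum_{|l|\le qK}\tau_l(s)\,g(t,s)^{l/q}\Big|\le2\,g(t,s)^{cK}\qquad\text{for all }K\ge1. \tag{6}$$

*Moreover, $\tau_0$ is a null function of $s$.*

*Proof* The operator $t\,\partial_t$ multiplies each monomial by a constant, so $t\,\partial_tV$ is null. Hence there is a horn $H$ on which $\kappa/2\le V\le2\kappa$ and

$$t\,\partial_tg=t^\lambda(\lambda V+t\,\partial_tV)>0 .$$

The sections of $H$ with $s$ fixed are intervals, so the map $(t,s)\mapsto(g(t,s),s)$ is injective on $H$.

If $(v,s)$ lies in a sufficiently thin horn, the section of $H$ at $s$ contains the interval from $(v/(2\kappa))^{1/\lambda}$ to $(2v/\kappa)^{1/\lambda}$. On this interval $g(\cdot,s)$ takes the value $v$. The inverse function $t=T(v,s)$ is therefore defined on a horn. It is definable and satisfies $0<T\le(2v/\kappa)^{1/\lambda}$, so it is null by Lemma 2.1. We can thus write

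$$T(v,s)=\sum_{\nu\in\mathbb{N}^p\setminus\{0\}}\Phi_\nu\,\mu^\nu,\qquad\sum_{|\nu|=i}|\Phi_\nu|\le R^{\,i}, \tag{7}$$

with $R\ge1$ and small monomials $\mu_1,\dots,\mu_p$ in $(v,s)$. By (5), there is $c_0>0$ such that $R\max_i\mu_i\le v^{c_0}\le1/2$ on a horn $H'$.

Let $a_i$ be the exponent of $v$ in $\mu_i$, let $q$ be a common denominator of the $a_i$, and put $\bar a=1+\max_i|a_i|$. Define $\tau_l(s)v^{l/q}$ as the sum of the terms of (7) with $a\cdot\nu=l/q$. The terms with $|a\cdot\nu|>K$ have $|\nu|>K/\bar a$. On $H'$ their absolute values therefore add up to at most $2v^{c_0K/\bar a}$. Since $\kappa t^\lambda/2\le g\le2\kappa t^\lambda$, the map $(t,s)\mapsto(g,s)$ sends a sufficiently thin horn into $H'$. This proves (6) with $c=c_0/\bar a$.

It remains to consider $\tau_0$. By Gordan's lemma, the monoid $\{\nu\in\mathbb{N}^p:a\cdot\nu=0\}$ is generated by finitely many nonzero elements $\nu^1,\dots,\nu^b$. If it is trivial, then $\tau_0=0$. Otherwise, fix one representation $\nu=\sum_ik_i(\nu)\nu^i$ for each of its nonzero elements, and put $\Psi(y)=\sum_\nu\Phi_\nu y^{k(\nu)}$. This series converges near $0$, because $|\Phi_\nu|\le R^{|\nu|}$ and $|\nu|\le|k(\nu)|\max_i|\nu^i|$. We have $\Psi(0)=0$ and

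$$\tau_0=\Psi(\mu^{\nu^1},\dots,\mu^{\nu^b}).$$

The monomials $\mu^{\nu^i}$ are small and do not involve $v$. Hence $\tau_0$ is null. □

We can now prove the local theorem. Its only hypothesis on the zero is a sign condition.

THEOREM 2.1 *Let $G:\mathbb{R}^d\to\mathbb{R}$ be continuous and subanalytic, and suppose that*

$$G(z^*)=0,\qquad G(z)>0\ \text{ for all }z\succ z^*\text{ near }z^*. \tag{8}$$

*Then there is $\beta>0$ with the following property. For every sufficiently large $D$ there is $\bar\varepsilon>0$ such that, if $0<\varepsilon\le\bar\varepsilon$ and $\|\hat z-z^*\|\le\varepsilon$, the IE iteration does not break down and*

$$\|E_D(\hat z,\varepsilon)-z^*\|\le\varepsilon^{\beta D}. \tag{9}$$

*This remains true if each value of $G$ is computed with an error of at most $\varepsilon^D$.*

*Proof* By (3) the iteration commutes with translations, so we may take $z^*=0$. Let $B$ be a closed cube centered at $0$ on which the sign condition holds, and let $\gamma$ be a Hölder exponent of $G$ on $B$.

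We say that a statement holds *ultimately* if it holds for each sufficiently large $D$ and all $\varepsilon$ below a threshold depending on $D$. The threshold must be uniform in $\hat z$, in the evaluation errors, and in the vectors $s$ and $a$ below. Constants in $O(\cdot)$ may depend on $D$. The functions and exponents that we construct will not.

For $S\subset\{1,\dots,d\}$, consider vectors $s=(s_i)_{i\in S}$, ordered by increasing index. Call $s$ *admissible* if

$$\rho_i/2\le s_i\le(2J+2)\rho_i\qquad(i\in S).$$

Since $\rho_{i+1}=\rho_i^D$, any given horn ultimately contains all admissible vectors. We prove the following claim by induction on $j=0,\dots,d$.

*Claim.* Let $S\subset\{j+1,\dots,d\}$, let $\Gamma(s)$ be a vector of $d-j$ null functions, and let $\alpha>0$. Then there are a vector $\Theta(s)$ of $j$ null functions and a number $\beta>0$ such that the following holds ultimately. If $s$ is admissible and $\|a-\Gamma(s)\|\le\varepsilon^{\alpha D}$, then $\mathrm{SOLVE}(j,a)$ does not break down and

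$$\|\mathrm{SOLVE}(j,a)-(\Theta(s),\Gamma(s))\|\le\varepsilon^{\beta D}.$$

For $j=d$ the set $S$ is empty and $\Theta=0$, so the claim gives (9). For $j=0$ it holds with $\beta=\alpha$. Let $j\ge1$ and assume it for $j-1$.

*The function being sampled.* Apply the induction hypothesis to $S\cup\{j\}$, to the vector $(t,\Gamma(s))$ of null functions of $(t,s)$, and to $\alpha$. We obtain $\Theta'(t,s)$ and $\beta_1>0$. The function

$$g(t,s)=G(\Theta'(t,s),t,\Gamma(s))$$

is definable on a horn, on which we may assume that the argument of $G$ lies in $B$.

Fix a small $t>0$. By (8) and compactness, $G(y,t,0)$ has a positive minimum over all $y$ with $(y,t,0)\in B$. Since $\Gamma$ is null, $g(t,\cdot)$ lies between two positive constants on a horn in the variables $s$. So $g$ does not vanish identically on any horn, and Lemma 2.1 shows that it is normal. The same bounds show that its monomial does not involve $s$. Finally, (5) and the Hölder property bound $g$ by a positive power of $t$. Therefore

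$$g=t^\lambda V,\qquad\lambda>0,$$

where $V$ is regular with a limit $\kappa>0$. Let $q$, $c$ and $\tau_l$ be given by Lemma 2.2.

*The computed nodes.* We have $|\hat z_j|/\rho_j\le\varepsilon^{1-1/D}$. Hence $t_i/\rho_j\to i$ as $\varepsilon\to0$, and $(t_i,s)$ is ultimately admissible. Put $\bar v_i=g(t_i,s)$. By (5), for each large $D$,

$$\bar v_i/\rho_j^\lambda\to\kappa\, i^\lambda\qquad\text{uniformly as }\varepsilon\to0. \tag{10}$$

Also by (5), the points $(\Theta'(t_i,s),t_i,\Gamma(s))$ tend to $0$. The induction hypothesis and the Hölder property then give

$$|v_i-\bar v_i|=O(\varepsilon^{\gamma\beta_1D}+\varepsilon^D).$$

Let $\beta_2=\frac12\min\{\gamma\beta_1,1\}$. Since $\rho_j\ge\varepsilon$, for $D\ge\lambda/\beta_2$ we obtain

$$|v_i-\bar v_i|/\rho_j^\lambda=O(\varepsilon^{\beta_2D}).$$

The limits in (10) are positive and distinct, so ultimately Step 1.3 causes no breakdown. The weights are invariant under scaling and smooth near the vector of these limits. Consequently

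$$\omega_i(\bar v)=O(1),\qquad\omega_i(v)-\omega_i(\bar v)=O(\varepsilon^{\beta_2D}). \tag{11}$$

*The extrapolated value.* Use (6) at the points $(t_i,s)$, with $K=D^{d+1}$. For $D\ge q$ the integer $q$ divides $Q$. Every exponent in (6) is then of the form $l/Q$ with $|l|\le J$. By (3), the weights $\omega_i(\bar v)$ remove all terms of the sum except $\tau_0(s)$. Since $\rho_j^K\le\rho_1^K=\varepsilon^D$, it follows that

$$\sum_i\omega_i(\bar v)\,t_i=\tau_0(s)+O(\varepsilon^{c\lambda D}).$$

Put $\alpha'=\frac12\min\{\alpha,\beta_2,c\lambda\}$. Together with (11), this shows that ultimately

$$\|(\xi,a)-(\tau_0(s),\Gamma(s))\|\le\varepsilon^{\alpha'D}.$$

The components of $(\tau_0,\Gamma)$ are null. We may therefore apply the induction hypothesis a second time, to $S$, $(\tau_0,\Gamma)$ and $\alpha'$. This gives $\Theta''(s)$ and $\beta>0$ for the last call in Step 1.4. The claim follows with $\Theta=(\Theta'',\tau_0)$. □

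At an isolated solution of (1), however singular, Theorem 2.1 yields a stationary iteration.

COROLLARY 2.1 *Let $F$ be continuous and subanalytic, with an isolated zero $x^*$, and take $G=M$ and $d=n$. For every sufficiently large $D$, the iteration*

$$x_{k+1}=E_D\big(x_k,\,M(x_k)^{1/\sqrt D}\big),$$

*stopped if $M(x_k)=0$, converges Q-quadratically to $x^*$ from every sufficiently close starting point.*

*Proof* Condition (8) holds. By S2), there are $a,b>0$ with $\|x-x^*\|^a\le M(x)\le\|x-x^*\|^b$ near $x^*$. If $\sqrt D\ge a$, then $\|x_k-x^*\|\le M(x_k)^{1/\sqrt D}$. So (9) gives

$$\|x_{k+1}-x^*\|\le M(x_k)^{\beta\sqrt D}\le\|x_k-x^*\|^{b\beta\sqrt D},$$

and the last exponent is at least 2 for large $D$. □

The main result covers nonisolated solutions and nonzero residuals as well.

THEOREM 2.2 *Under A1) and A2), the X-method restarts only finitely many times, and $\{x_k\}$ converges R-quadratically to a global minimizer $\bar x$ of $M$. The number of evaluations of $M$ per iteration is bounded. Consequently there is a constant $C$, depending on $M$, such that for all small $\eta>0$ an iterate with*

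$$\|x_k-\bar x\|\le\eta,\qquad M(x_k)-\min M\le\eta$$

*is obtained within $C\log\log(1/\eta)$ evaluations. If $M$ is given by (2) and (1) has a solution, then $F(\bar x)=0$.*

*Proof* Let $M^*=\min M$. Let $x^*$ be the largest global minimizer in the order $\succ$, and put $z^*=(x^*,-M^*)$. The function (4) vanishes at $z^*$. If $(x,\sigma)\succ z^*$, then either $\sigma>-M^*$, or $\sigma=-M^*$ and $x$ is not a minimizer. In both cases $G(x,\sigma)>0$, so (8) holds.

Let $\beta$ be given by Theorem 2.1, and let $\gamma\le1$ be a Hölder exponent of $M$ near $x^*$. Fix a sufficiently large $D$ with $\gamma\beta D\ge2$. For all small $\varepsilon$ and all $z$ with $\|z-z^*\|\le\varepsilon$, the point $z^+=E_D(z,\varepsilon)$ then satisfies

$$\|z^+-z^*\|\le\varepsilon^2,\qquad\|z^+-z\|\le2\varepsilon,\qquad M(x^+)\le M^*+\varepsilon. \tag{12}$$

The list $\{\pi_\nu\}$ contains such a triple $(z,\varepsilon,D)$. If the method reaches it, then (12) and $R_k\ge M^*+\varepsilon_k$ show by induction that all later steps are accepted. If it never reaches it, then $\nu$ stays bounded. In either case there are finitely many restarts.

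After the last restart, $D_k$ is constant and each iteration uses at most $(2J+2)^{n+1}+1$ evaluations. Moreover, $\varepsilon_{k+1}=\varepsilon_k^2\le\varepsilon_k/4$ and $\|x_{k+1}-x_k\|\le2\varepsilon_k$. Hence $x_k$ converges to a point $\bar x$, and $\|x_k-\bar x\|\le3\varepsilon_k$. This is R-quadratic convergence.

For fixed $i$ and large $k$, the acceptance test gives $M(x_{k+1})\le M(p_i)+\varepsilon_k$. Thus $M(\bar x)\le M(p_i)$ for every $i$, and $M(\bar x)=M^*$ by density. The evaluation bound follows from $\varepsilon_{k+1}=\varepsilon_k^2$ and the Hölder continuity of $M$ near $\bar x$. □

Theorem 2.1 also applies to the minimization of $f(x)$ subject to $c_1(x)\le0,\dots,c_p(x)\le0$, with continuous subanalytic data and a nonempty bounded solution set. If $x^*$ is the largest solution, then

$$G(x,\sigma)=\max\{f(x)+\sigma,\ c_1(x),\dots,c_p(x)\}$$

satisfies (8) at $(x^*,-f(x^*))$. So the local estimate (9) holds there without any constraint qualification.

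## 3. EXAMPLES AND LOWER BOUNDS

We report no numerical experiments. The following examples, which can be worked by hand, explain the design of the *IE* iteration.

**A non-Lipschitz system with a curved valley.** Let $F(x)=(|x_1-\sin x_2|^{1/2},\,x_2^3)$ and $G=2M$. At the inner nodes $x_1=t$, with $x_2=s$ fixed, the value is $v=t-\sin s+s^6$. Extrapolation gives $\tau_0(s)=\sin s-s^6$. This is not the floor of the valley, but it is a curve through the solution. The outer level sees $v=2s^6$, that is, $s=(v/2)^{1/6}$. For $D\ge3$, small $\varepsilon$ and $\|\hat z\|\le\varepsilon$, one iteration returns the solution exactly.

**Negative powers.** For $G=(x_1^2+x_2^2)^{1/2}$ we have

$$t=(v^2-s^2)^{1/2}=v-\tfrac12s^2v^{-1}-\tfrac18s^4v^{-3}-\cdots.$$

This is why (3) removes negative powers as well as positive ones.

**Separated scales.** As a function of $x_1$, $G=|x_1|+|x_2|+|x_3-x_1x_2|$ has a kink at $x_3/x_2$. This point can lie anywhere, however small $x_2$ and $x_3$ are. When $x_j$ is of order $\rho_j$, the kink lies far below all the nodes used for $x_1$.

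We now turn to the limits of Theorem 2.2. For scalar equations, a *deterministic method* is any rule that determines each evaluation point $x_{N+1}$ from $F(x_1),\dots,F(x_N)$. Its iterates are counted among these points. The argument below follows the perturbation idea of Brent, Winograd and Wolfe [5], who obtained the bound 2 for the order per function value on smooth equations.

THEOREM 3.1 *Fix a deterministic method for scalar equations.*

*(i) For every $p>1$ there are an increasing bi-Lipschitz subanalytic $F:\mathbb{R}\to\mathbb{R}$, with zero $x^*$, and a constant $C$ such that $|x_N-x^*|\ge\exp(-Cp^N)$ for all $N\ge1$.*

*(ii) There are an increasing bi-Lipschitz $F:\mathbb{R}\to\mathbb{R}$, definable in the o-minimal structure $\mathbb{R}_{\mathrm{an},\exp}$ and with zero $x^*$, and a constant $C$ such that $|x_N-x^*|\ge\exp(-CN^3)$ for all $N\ge1$.*

*Proof* In case (i), choose an integer $q>(p-1)^{-2}$ and put

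$$\phi(w)=w^{1/q},\qquad\Omega(u)=u^{-q}.$$

In case (ii), put

$$\phi(w)=1/(1-\log w),\quad\phi(0)=0,\qquad\Omega(u)=e^{1/u-1}.$$

In both cases, for $0<w\le1$ we have $0<\phi(w)\le1$, $0\le w\phi'(w)\le1$ and $\Omega(\phi(w))=1/w$.

Let $w(v)=\min\{|v|,1\}$. For a polynomial $P$, let $|P|_*$ be its maximum modulus on the complex disc $|u|\le2$. By Cauchy's estimate, $v\mapsto w(v)P(\phi(w(v)))$ has Lipschitz constant at most $2|P|_*$.

We construct the inverse of $F$, starting from $T_{-1}(v)=v$. Suppose that $T_{N-1}$ and nonzero answers $v_1,\dots,v_N$ are given. These answers determine $x_{N+1}$. Let $P_N$ be the polynomial of least degree that interpolates $\Omega$ at the points $u_i=\phi(w(v_i))$, $i\le N$, with $P_0=0$. Set

$$\delta_N=\frac{8^{-N-1}}{1+|P_N|_*},\qquad T_N(v)=T_{N-1}(v)\pm\delta_N\big[1-w(v)P_N(\phi(w(v)))\big].$$

The bracket vanishes at $v_1,\dots,v_N$ and equals 1 at $0$. Choose the sign so that $|x_{N+1}-T_N(0)|\ge\delta_N$. The function $T_N(v)-v$ has Lipschitz constant at most $2/7$. Hence the next answer $v_{N+1}=T_N^{-1}(x_{N+1})$ is well defined, and $|v_{N+1}|\ge\delta_N/2$.

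The functions $T_N$ converge to

$$T(v)=v+x^*-w(v)P(\phi(w(v))),$$

where $x^*$ is a constant and $P$ is holomorphic for $|u|<2$. Thus $F=T^{-1}$ belongs to the stated class. We have $F(x_N)=v_N$ for all $N$, so the method applied to $F$ generates exactly these points. Also, $|x_N-x^*|\ge|v_N|/2$.

It remains to bound $b_N=-\log w(v_N)$. Write $\bar b_N=\max_{i\le N}b_i$. By construction,

$$b_{N+1}\le O(N+1)+\log(1+|P_N|_*).$$

Newton's interpolation formula bounds $|P_N|_*$ by $3^N$ times the largest absolute divided difference of $\Omega$ at distinct nodes $u_i$.

In case (i), the divided difference of $(u-a)^{-1}$ at $k$ nodes is $(-1)^{k-1}\prod_i(u_i-a)^{-1}$. Comparing coefficients of $a^{q-1}$ shows that the divided difference of $u^{-q}$ has absolute value at most $(k/\min_iu_i)^{q-1}/\prod_iu_i$. Since $1/u_i=e^{b_i/q}\ge1$,

$$b_{N+1}\le O(N+1)+\Big(1-\frac1q\Big)\bar b_N+\frac1q\sum_{i\le N}b_i .$$

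If $b_i\le Ap^i$ for $i\le N$, the right side is at most

$$O(N+1)+Ap^N\Big(1+\frac1{q(p-1)}\Big).$$

The last factor is smaller than $p$. For a large enough $A$, induction gives $b_N\le Ap^N$ for all $N$.

In case (ii), the modulus of $\Omega$ is at most $e\,\Omega(u)$ on the complex disc of radius $u^2/2$ about any $u\in(0,1]$. Hence $|\Omega^{(k)}(u)|/k!\le e\,\Omega(u)(2/u^2)^k$. Since $1/u_i=1+b_i$, the mean value theorem for divided differences gives

$$b_{N+1}\le\bar b_N+O\big((N+1)\log(2+\bar b_N)\big).$$

For a large enough $A$, induction gives $\bar b_N\le AN^3$. □

By part (i), no deterministic method can replace $\log\log(1/\eta)$ in Theorem 2.2 by a function of smaller order. Nor can it make $C$ independent of the problem, even for $n=1$. By part (ii), once unrestricted exponentials and logarithms are admitted, any such method needs a number of evaluations of order at least $(\log(1/\eta))^{1/3}$ on some problem.

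## 4. CONCLUSIONS AND PERSPECTIVES

For continuous subanalytic problems with a nonempty bounded set of global minimizers, function values alone achieve the $\log\log(1/\eta)$ cost familiar from Newton's method. Singular Jacobians, kinks, curved valleys, nonisolated solutions and nonzero residuals affect only the constants. In this asymptotic sense, the extensions to least squares and to singular problems suggested in [10] are possible throughout that class.

The $X$-method establishes this fact but is not a practical solver. Its cost per iteration is exponential in $n$ and factorial in $D$, and we give no bound for the required $D$ or for the length of the initial phase. Some exhaustive search is unavoidable, since a continuous subanalytic function can have a narrow well in any region that has not been sampled. The local cost may be reducible. For example, the exponents in (3) could be estimated from the data, and extrapolation could be confined to the variables that a Newton step fails to resolve.

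Two questions remain open. One is whether the asymptotic cost per iteration can be made polynomial in $n$ when the exponents of the problem are bounded. The other is whether Theorem 2.2 holds in every polynomially bounded o-minimal structure, where the convergent expansion (7) is no longer available.
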